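# StretchAndHalve: Approximately Optimal Algorithm Configuration in Time Polynomial in the Number of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much solver time is needed to configure a solver with $d$ real parameters when runtimes are heavy-tailed and observed only up to a timeout. Known $(\varepsilon,\delta)$-optimal configurators pay for every candidate in a pool, and the pool must be exponentially large in $d$ even for very simple landscapes. We show that no model of the mean runtime, not even an affine one, removes this cost, whereas convexity of the runtime *distributions* does. Under this assumption, or a weaker one along rays through the optimum, our algorithm StretchAndHalve finds a configuration that is $(\varepsilon,\delta)$-optimal over the whole space in solver time
$$\tilde O\Big(d^6\Big(\frac{\mathrm{OPT}}{\varepsilon^2\delta}+\frac{D}{\varepsilon\delta}\Big)\Big),$$
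where $D$ bounds the mean runtime near a default configuration. It needs no global runtime cap, no continuity and no moment beyond the first. Lower bounds show that neither term can be improved, apart from the factor $d^6$ and logarithms, without spending time exponential in $d$.

## 1. Introduction

Solvers are hard to configure because they have many parameters. Practical configurators such as ParamILS and SMAC (Hutter et al., 2009; 2011) cope by letting runs of one configuration inform the choice of the next. Measurements by Pushak & Hoos (2018) support this approach: the response to a numerical parameter is often unimodal or convex.

Methods with runtime guarantees draw no such inference. Building on Kleinberg et al. (2017), Weisz et al. (2018) showed that LeapsAndBounds finds an $(\varepsilon,\delta)$-optimal configuration among $n$ in time $\tilde O(n\,\mathrm{OPT}/(\varepsilon^2\delta))$, without a global runtime cap. For large spaces they sample about $1/\gamma$ configurations and compete with the best $\gamma$ fraction. Later methods improve adaptivity, the benchmark or the objective, but still pay for a pool (Kleinberg et al., 2019; Weisz et al., 2019; 2020; Graham & Leyton-Brown, 2024). Graham et al. (2025) add a performance model, but their guarantee about the space comes from the randomly sampled candidates. Balcan et al. (2020) construct the pool from a piecewise-constant structure. Hall et al. (2020) exploit unimodality for a single parameter.

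Bandit convex optimization is polynomial in the dimension (Agarwal et al., 2011; Bubeck et al., 2017; Lattimore & György, 2023), but it needs a convex objective that can be estimated. Here the mean cannot be estimated, and the capped mean need not be convex or even unimodal. For example, take two equally likely instances with runtimes $1+x$ and $1+M(1-x)$ on $[0,1]$. For every cap $2<\tau<M$, the capped mean has a strict local minimum at $x=0$, where half of the runs time out, although $\mathrm{OPT}=3/2$. Theorem 11 shows that convexity of the mean cannot be exploited by any method.

Our main result (Theorem 9) is, to our knowledge, the first $(\varepsilon,\delta)$-optimality guarantee over a whole parameter space whose cost is polynomial in the number of parameters. The algorithm starts with a long timeout and improves a distribution over configurations by local steps. The key fact is that *whenever local search is stuck, the timeout can be halved almost for free* (Lemma 7).

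Several tools are borrowed. The budgeted test and the doubling guess come from LeapsAndBounds. The local step is that of natural evolution strategies (Glasmachers et al., 2010), with an entropy term as in Ye & Zhang (2019); see also arXiv:2612.39859. Lee & Valiant (2016) differentiate a Gaussian blur in location and scale to optimize star-convex functions from nearly exact values. Our multiscale sampling is Levin's work investment strategy (see Goldreich, 2014).

Section 2 states the problem, Section 3 gives the algorithm, and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Problem Statement

Configurations form a closed convex set $\mathcal X\subseteq[0,1]^d$. Instances $J$, which include any random seed, are drawn from an unknown distribution. The runtime $R(x,j)\in[\kappa_0,\infty]$ is measurable, and $\kappa_0>0$ is known. A run with timeout $\tau$ costs and reveals $\min\{R(x,j),\tau\}$. Runs are the only source of information about instances. Write
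$$R(x)=\mathbb E R(x,J),\qquad R_\tau(x)=\mathbb E\min\{R(x,J),\tau\},\qquad \mathrm{OPT}=\inf_x R(x).$$

**Definition 1.** A configuration $x$ is *$(\varepsilon,\delta)$-optimal relative to $\theta^*$* if some $\tau$ satisfies $R_\tau(x)\le(1+\varepsilon)\theta^*$ and $\Pr(R(x,J)>\tau)\le\delta$.

When no benchmark is named, $\theta^*=\mathrm{OPT}$. Weisz et al. (2018) also asked about a stronger benchmark that discounts the slowest instances, which we write as
$$\mathrm{OPT}_{\delta'}=\inf\{R_\tau(x):\ x\in\mathcal X,\ \tau\in(0,\infty],\ \Pr(R(x,J)>\tau)\le\delta'\}.$$
Thus $\mathrm{OPT}_0=\mathrm{OPT}$. Weisz et al. (2019) handle $\delta'=\delta/2$ for finite pools.

Call the runtimes *convex in law* if there is a random convex function $F:\mathcal X\to[0,\infty]$ such that $F(x)$ and $R(x,J)$ have the same distribution for each $x$. Each of the following is sufficient:

- The runtime on every instance is convex in $x$.
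- Every quantile of the runtime is convex in $x$.
- The runtime is an instance-dependent convex function multiplied by independent positive noise with an arbitrary fixed law.

In the last case the noise may be redrawn for each $x$, so the runtime on a single instance can be chaotic. We need only the following weaker property.

**Definition 2.** The problem is *$(\theta,\rho)$-star-shaped* if there are $x^*\in\mathcal X$ and a measurable family of random variables $F(x)\in[0,\infty]$, with capped means $F_\tau(x)$, such that for all $x\in\mathcal X$, $\tau>0$ and $\lambda\in(0,1)$,
$$|R_\tau(x)-F_\tau(x)|\le\rho\tau, \tag{1}$$
$$F_\tau(x+\lambda(x^*-x))\le\mathbb E\min\{(1-\lambda)F(x),\tau\}+\lambda\theta. \tag{2}$$

Condition (2) imposes no relation between different rays through $x^*$. Condition (1) allows some model error.

**Lemma 3.** If the runtimes are convex in law, the problem is $(\theta,\delta')$-star-shaped for every $\delta'\in[0,1)$ and $\theta>\mathrm{OPT}_{\delta'}$.

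*Proof.* Choose $x^*,\tau^*$ with $R_{\tau^*}(x^*)\le\theta$ and $\Pr(R(x^*,J)>\tau^*)\le\delta'$. Replace $F$ by the zero function on the event $F(x^*)>\tau^*$. The new $F$ is convex, satisfies (1) with $\rho=\delta'$, and has $\mathbb EF(x^*)\le\theta$. For (2), take expectations in
$$\min\{F(x+\lambda(x^*-x)),\tau\}\le\min\{(1-\lambda)F(x),\tau\}+\lambda F(x^*).\qquad\square$$

A starting point is necessary, since even a convex runtime can be infinite outside a tiny hidden set. We are therefore given a *default* $x_0$ and a radius $r$ such that the ball $B(x_0,r)$ lies in $\mathcal X$ and
$$R_\tau(x)\le D+\rho\tau\qquad\text{for all }x\in B(x_0,r),\ \tau>0. \tag{3}$$
This holds if $R(x)\le D$ on the ball, and it also allows a $\rho$ fraction of hopeless instances. The radius enters the bounds only logarithmically. The algorithm knows none of $D$, $\rho$ and $\theta^*$.

Outside $\mathcal X$ we set $R=F=\infty$, and treat runs there as timeouts. Then (1) and (2) hold on all of $\mathbb R^d$. Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, and $\zeta\in(0,1)$ is the failure probability.

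## 3. Algorithm

The right side of (2) equals $(1-\lambda)F_{\tau/(1-\lambda)}(x)+\lambda\theta$. Hence the ratio $(F_\tau(x)-\theta)/\tau$ does not increase as the pair $(x,\tau)$ moves along the segment towards $(x^*,0)$. Near the default this ratio is small when $\tau$ is large. If it can be kept below about $\varepsilon\delta$ while $\tau$ falls to $2\theta/\delta$, we obtain a good configuration. The algorithm does this without knowing $x^*$.

Set
$$\eta=\frac{\varepsilon\delta}4,\qquad P(\tau)=\frac{d\tau}{\kappa_0r\eta\zeta},\qquad \ell(\tau)=\lceil C_0\log P(\tau)\rceil,$$
where $C_0$ is a sufficiently large universal constant.

**The search distribution.** Given an integer $\ell$, a vector $\mu$ and an invertible matrix $A$, configurations are drawn as
$$X=\mu+AY,\qquad Y=\sigma Z.$$
Here $Z\sim N(0,I_d)$, and $\sigma\in[1,2]$ is independent of $Z$ with density $\pi(\sigma)\propto((\sigma-1)(2-\sigma))^{2\ell}$. The random scale saves a factor $\sqrt d$ in Lemma 7. Every run below uses a fresh instance.

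**Test$(\nu,\tau,u,g)$**, for $0<g\le u\le\tau$, makes $b=\lceil4\ell\tau u/g^2\rceil$ runs with timeout $\tau$, on configurations drawn independently from $\nu$. It stops and fails as soon as the total time reaches $bu$. Otherwise it passes. The distribution $\nu$ may be a single configuration.

**Harvest** looks for a good configuration at the final timeout $t=2\theta/\delta$. For each $\Delta\in\{1,\frac12,\frac14,\dots\}$ with $\Delta\ge\varepsilon/8$, it draws $\lceil4\Delta\ell^2/\varepsilon\rceil$ independent copies of $X$. On each copy $x$ it calls Test$(x,t,(1+\varepsilon-\Delta/2)\theta,\Delta\theta/2)$. It returns the first configuration that passes, if there is one.

**Gradient** uses $\Lambda=d\ell^2$ and $w=\theta+\eta\tau$. One run of $X$ with timeout $\tau$ gives
$$\hat q=\Lambda\,\frac{\min\{R(X,J),\tau\}-\theta}{\eta\tau}.$$
Define
$$v=\mathbb E[\hat qZ/\sigma],\qquad H=\mathbb E[\hat q(ZZ^\top-I)],\qquad G=(v,H-I).$$
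Norms and inner products of such pairs are Euclidean over all entries. The subroutine forms $8\ell$ groups of $n=\lceil d^4\ell^{15}w/(\eta^2\tau)\rceil$ independent runs. It estimates each entry of $v$ and $H$ by the median of the group means, which gives an estimate $\hat G$. It aborts if the total time reaches $16\ell nw$.

**Algorithm 1: StretchAndHalve**

1. Call Descend$(\theta)$ for $\theta=\kappa_0,2\kappa_0,4\kappa_0,\dots$ until it returns some $x$.
2. Set $\underline\theta\leftarrow\max\{\kappa_0,\theta/2\}$.
3. While $\theta>(1+\varepsilon)\underline\theta$, call Descend$(\theta')$ with $\theta'=(\theta+\underline\theta)/2$. If it returns $x'$, set $(\theta,x)\leftarrow(\theta',x')$. Otherwise set $\underline\theta\leftarrow\theta'$.
4. Return $x$.

**Algorithm 2: Descend$(\theta)$**

1. Set $t\leftarrow2\theta/\delta$, $\tau\leftarrow t$, $\mu\leftarrow x_0$ and $A\leftarrow\frac{r\eta}{8d}I$.
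2. While Test$(X,\tau,\eta\tau/16,\eta\tau/32)$, run with $\ell=\ell(\tau)$, fails, double $\tau$.
3. Set $\tau_0\leftarrow\tau$. Fix $\ell=\ell(\tau_0)$ and $s=1/(d\ell^9)$ for the rest of the call.
4. Repeat $d^2\ell^{16}$ times:
   - Call Harvest. If it finds $x$, return $x$.
   - If $\tau=t$, fail. Otherwise call Gradient, and fail if it aborts.
   - If $\|\hat G\|\ge\ell^{-4}$, *move*: with $(a,B)=-\hat G/\|\hat G\|$, set $A\leftarrow Ae^{sB}$ and then $\mu\leftarrow\mu+sAa$.
   - Otherwise *halve*: set $\tau\leftarrow\tau/2$.
5. Fail.

## 4. Theoretical Analysis

We first show that the subroutines are reliable. We then show that a move decreases a potential and that a halving barely increases it. These facts force Harvest to succeed.

### 4.1 Notation

The letter $C$ denotes universal constants that do not depend on $C_0$. Since $\ell\ge C_0$, we may assume that $\ell$ exceeds any such constant. Write $\|W\|_p=(\mathbb E|W|^p)^{1/p}$, and $f_+,f_-$ for positive and negative parts. For $\tau\ge t$ define
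$$q_\tau(x)=\Lambda\,\frac{R_\tau(x)-\theta}{\eta\tau},\qquad \Phi(\mu,A,\tau)=\mathbb Eq_\tau(X)-\log\det A.$$
Both $|q_\tau|$ and $|\hat q|$ are at most $\Lambda/\eta\le e^\ell$. In the definitions of $v$ and $H$, we may replace $\hat q$ by its conditional mean $q_\tau(X)$.

We use two standard inequalities. If $|f|\le e^\ell$ and $\mathbb E|f|\le M$ with $M\ge1$, then $\|f\|_{\ell/(\ell-1)}\le eM$, so Hölder's inequality gives
$$\mathbb E|fW|\le eM\|W\|_\ell. \tag{4}$$
For a polynomial $W$ of degree at most $k$ in $Z$ and $p\ge2$, hypercontractivity (Janson, 1997, Theorem 5.10) gives
$$\|W\|_p\le p^{k/2}\|W\|_2. \tag{5}$$
When the coefficients depend on $\sigma$, we apply (5) conditionally.

### 4.2 Guarantees for the subroutines

**Lemma 4.** Conditionally on the past, the following hold.

(a) Except with probability $e^{-\ell}$, Test passes if the capped mean under $\nu$ is at most $u-g$, and fails if it is at least $u+g$. It costs at most $5\ell\tau u^2/g^2$.

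(b) Except with probability $C\ell^2e^{-\ell}/\varepsilon$, Harvest either returns $x\in\mathcal X$ with $R_t(x)\le(1+\varepsilon)\theta$, or returns nothing and
$$\mathbb Eq_t(X)\ge\Lambda,\qquad \mathbb E\,q_{\tau'}(X)_-\le\Lambda\quad\text{for all }\tau'\ge t. \tag{6}$$
It costs at most $C\ell^3\theta/(\varepsilon^2\delta)$.

(c) If $\mathbb Eq_\tau(X)\le\Lambda/2$, then except with probability $3d^2e^{-\ell}$, Gradient does not abort and $\|\hat G-G\|\le\ell^{-4}/4$. In every case it costs at most $Cd^4\ell^{16}(\tau_0+\theta/(\varepsilon^2\delta))$.

*Proof.* (a) Test passes exactly when the average of $b$ independent variables in $[0,\tau]$ is below $u$. If their mean is $m$, the Chernoff bound puts the probability of landing on the wrong side of $u$ at most
$$\exp\Big(-\frac{b(m-u)^2}{2\tau\max\{m,u\}}\Big).$$
For $|m-u|\ge g$ this is at most $\exp(-bg^2/(4\tau u))\le e^{-\ell}$. The cost is at most $bu$.

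(b) Harvest makes $O(\ell^2/\varepsilon)$ tests. Suppose all of them behave as in (a), and put $V(x)=(1+\varepsilon-R_t(x)/\theta)_+\le2$. A configuration that passes has $R_t(x)\le(1+\varepsilon)\theta<t$, so it lies in $\mathcal X$. At level $\Delta$, every tested configuration with $V(x)>\Delta$ passes.

There are at most $\ell$ levels, and $V\le\varepsilon/4+\sum_\Delta\Delta\,\mathbf 1\{V>\Delta\}$. If $\mathbb EV(X)>\varepsilon/2$, some level therefore has $\Pr(V(X)>\Delta)\ge\varepsilon/(4\Delta\ell)$. Its sample misses this event with probability at most $e^{-\ell}$.

If instead $\mathbb EV(X)\le\varepsilon/2$, then $\mathbb ER_t(X)\ge\theta+\varepsilon\theta/2$ and $\mathbb E(\theta-R_{\tau'}(X))_+\le\varepsilon\theta/2$ for $\tau'\ge t$. Since $\varepsilon\theta/2=\eta t$, this gives (6). The cost is at most $C\sum_\Delta(\Delta\ell^2/\varepsilon)(\ell t/\Delta^2)\le C\ell^3t/\varepsilon^2$.

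(c) The hypothesis gives $\mathbb ER_\tau(X)\le w$, hence $\mathbb E|\hat q|\le2\Lambda w/(\eta\tau)$. Let $W$ be an entry of $Z/\sigma$ or of $ZZ^\top-I$. By (4) and (5),
$$\mathbb E[\hat q^2W^2]\le\frac\Lambda\eta\,\mathbb E[|\hat q|W^2]\le\frac{Cd^2\ell^6w}{\eta^2\tau}.$$
By Chebyshev's inequality, each group mean has error at most $\ell^{-4}/(8d)$ with probability at least $3/4$. By Hoeffding's inequality, the median has this accuracy except with probability $e^{-\ell}$. There are at most $2d^2$ entries, which gives the bound on $\|\hat G-G\|$.

By the Chernoff bound, the probability of aborting is at most $\exp(-2\ell nw/\tau)\le e^{-\ell}$. The budget is at most $Cd^4\ell^{16}w^2/(\eta^2\tau)$. Finally, $t\le\tau\le\tau_0$ gives
$$\frac{w^2}{\eta^2\tau}\le2\tau+\frac{2\theta^2}{\eta^2\tau}\le2\tau_0+\frac{16\theta}{\varepsilon^2\delta}.\qquad\square$$

### 4.3 The good event

Let $\mathcal E$ be the event that none of the exceptions in Lemma 4 ever occurs.

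**Lemma 5.** $\Pr(\mathcal E)\ge1-\zeta$.

*Proof.* In a call Descend$(\theta)$, line 2 contributes at most $\sum_{k\ge0}1/P(2^kt)=2/P(t)$. Conditionally on $\tau_0$, line 4 contributes at most $Cd^4\ell^{18}e^{-\ell}/\varepsilon$. For large $C_0$ this is at most $1/P(\tau_0)\le1/P(t)$. The total for the call is at most $3/P(t)\le\zeta\varepsilon\kappa_0/(4\theta)$. Summing over the doubling guesses and at most $\lceil\log_2(1/\varepsilon)\rceil$ bisection guesses gives at most $\zeta$. $\square$

### 4.4 Bounding the potential

**Lemma 6 (moving).** Suppose $\mathbb E|q_\tau(X)|\le3\Lambda$. A move in a unit direction $(a,B)$, with $B$ symmetric, changes $\Phi$ by at most
$$s\langle G,(a,B)\rangle+C\Lambda\ell^2s^2.$$

The proof is a Taylor expansion of a Gaussian likelihood ratio, given in Appendix A.

The next lemma is the core of the analysis. The entropy term rewards stretching the search distribution. If $x^*$ were many standard deviations away, stretching towards it would cost almost nothing. At a stationary point, $x^*$ must therefore be close in the metric of $A$, and this is what allows the timeout to be halved.

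**Lemma 7 (halving).** Let the problem be $(\theta,\rho)$-star-shaped with $\rho\le\eta/(4d\ell^6)$. Suppose that $\tau\ge2t$ and
$$\mathbb E|q_\tau(X)|\le3\Lambda,\qquad\mathbb E\,q_{\tau/2}(X)_-\le\Lambda,\qquad\|G\|\le\tfrac54\ell^{-4}.$$
Then $\mathbb Eq_{\tau/2}(X)\le\mathbb Eq_\tau(X)+2d$.

*Proof.* Let $f(y)$ and $h(y)$ be $q_\tau(\mu+Ay)$ and $q_{\tau/2}(\mu+Ay)$ with $F$ in place of $R$. By (1), this replacement changes each function by at most $\Lambda\rho/\eta\le\ell^{-4}/4$. Thus $|f|,|h|\le e^\ell$, $\mathbb E|f(Y)|\le4\Lambda$ and $\mathbb Eh(Y)_-\le2\Lambda$.

Put $\tilde v=\mathbb E[f(Y)Z/\sigma]$ and $\tilde H=\mathbb E[f(Y)(ZZ^\top-I)]$. For a unit pair $(a,B)$, the variable $\langle a,Z\rangle/\sigma+Z^\top BZ-\operatorname{tr}B$ has second moment at most $2$. The Cauchy–Schwarz inequality therefore gives
$$\|(\tilde v,\tilde H-I)\|\le\|G\|+\sqrt2\,\ell^{-4}/4\le2\ell^{-4}. \tag{7}$$

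*Step 1: a pointwise inequality.* The map $\tau\mapsto F_\tau(x)$ is concave, so
$$(1-\lambda)F_{\tau/(1-\lambda)}(x)\le(1-\lambda)F_\tau(x)+2\lambda\big(F_\tau(x)-F_{\tau/2}(x)\big).$$
Combine this with (2), and let $y^*=A^{-1}(x^*-\mu)$. We get
$$f(y+\lambda(y^*-y))\le f(y)+\lambda\big(f(y)-h(y)\big). \tag{8}$$

*Step 2: its integrated form.* Let $p$ be the density of $Y$. Let $m\ge0$ be either the constant $1$ or the positive part of an affine function. Integrate (8) against $mp$. After a change of variables the left side is
$$\int f(y)\,(1-\lambda)^{-d}\,(mp)\Big(\frac{y-\lambda y^*}{1-\lambda}\Big)\,dy.$$
The function $f$ is bounded. The function $mp$ is locally Lipschitz, and both it and its gradient have Gaussian decay. By dominated convergence we may take the right derivative at $\lambda=0$, where the two sides of (8) agree:
$$\int f\cdot\big(d\,mp+\langle\nabla(mp),y-y^*\rangle\big)\le\int mp\,(f-h). \tag{9}$$

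Write $p=\int\pi(\sigma)\varphi_\sigma\,d\sigma$, where $\varphi_\sigma$ is the density of $N(0,\sigma^2I)$. Then
$$-\nabla\varphi_\sigma=\frac{y}{\sigma^2}\varphi_\sigma,\qquad d\,\varphi_\sigma+\langle\nabla\varphi_\sigma,y\rangle=\Big(d-\frac{\|y\|^2}{\sigma^2}\Big)\varphi_\sigma=-\sigma\,\partial_\sigma\varphi_\sigma.$$
Let $S=1+\sigma\pi'(\sigma)/\pi(\sigma)$. Since $\pi$ vanishes at $1$ and $2$, integration by parts in $\sigma$ shows that every measurable $g$ of polynomial growth satisfies
$$\int g\cdot\big(d\,p+\langle\nabla p,y\rangle\big)=\mathbb E[g(Y)(d-\|Z\|^2)]=\mathbb E[g(Y)S]. \tag{10}$$
With all functions evaluated at $Y$, inequality (9) becomes
$$\mathbb E\Big[f\cdot\Big(mS+m\frac{\langle Z,y^*\rangle}\sigma+\langle\nabla m,Y-y^*\rangle\Big)\Big]\le\mathbb E[m(f-h)]. \tag{11}$$

To bound $S$, let $k(\sigma)=(\sigma-1)(2-\sigma)$, so that $|\pi'/\pi|\le2\ell/k$. Since $\int_1^2k=1/6$, Jensen's inequality gives $\mathbb Ek(\sigma)^{-2\ell}=1/\int_1^2k^{2\ell}\le6^{2\ell}$. Hence $\|S\|_{2\ell}\le25\ell$.

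*Step 3: the center is close.* We claim that
$$\|y^*\|\le Cd\ell^{7/2}. \tag{12}$$
Assume $y^*\ne0$. Put $\omega=y^*/\|y^*\|$, $W=\langle\omega,Z\rangle$ and $c=6\sqrt\ell$. Apply (11) with $m(y)=(c+\langle\omega,y\rangle)_+$. Writing $\chi=\mathbf 1\{c+\sigma W>0\}$, we obtain
$$\|y^*\|\;\mathbb E\big[f\chi\,(cW/\sigma+W^2-1)\big]\le\mathbb E[m(f-h)]-\mathbb E[f\,(mS+\chi\sigma W)]. \tag{13}$$

Without $\chi$, the expectation on the left would be $c\langle\omega,\tilde v\rangle+\omega^\top\tilde H\omega$, which is at least $3/4$ by (7). The event $\chi=0$ implies $W\le-c/2$. By Cauchy–Schwarz, inserting $\chi$ changes the expectation by at most $e^\ell(c+2)e^{-c^2/16}\le1/4$. So the left side of (13) is at least $\|y^*\|/2$.

The right side is at most $\mathbb E[m(|f|+h_-)]+\mathbb E[|f|(m|S|+2|W|)]$. We have $\|m\|_{2\ell}\le C\sqrt\ell$ and $\|mS\|_\ell\le C\ell^{3/2}$. By (4), the right side is at most $C\Lambda\ell^{3/2}$. This proves (12).

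*Step 4: conclusion.* Apply (11) with $m=1$. By (10), $\mathbb E[fS]=-\operatorname{tr}\tilde H$. Using (7) and (12),
$$\mathbb E[h-f]\le\operatorname{tr}\tilde H-\langle\tilde v,y^*\rangle\le d+2\sqrt d\,\ell^{-4}+Cd\ell^{-1/2}.$$
Returning from $F$ to $R$ adds at most $\ell^{-4}/2$. For large $\ell$ the total is at most $2d$. $\square$

### 4.5 Correctness and runtime

**Lemma 8.** Suppose $\mathcal E$ holds and Descend$(\theta)$ reaches line 3. If the problem is $(\theta,\rho)$-star-shaped with $\rho\le\eta/(4d\ell^6)$, the call returns a configuration.

*Proof.* We show by induction that after $i$ moves and $j$ halvings,
$$\Phi\le\frac\Lambda8+d\ell+2dj-\frac{i}{2d\ell^{13}},\qquad\det A\le1,\qquad\mathbb Eq_\tau(X)\le\frac\Lambda2. \tag{14}$$
Since $j\le\log_2(\tau_0/t)\le\ell$, the first bound implies
$$\Phi\le\frac\Lambda4-\frac{i}{2d\ell^{13}}. \tag{15}$$

Initially $\mathbb ER_\tau(X)\le\eta\tau/8$, because the test in line 2 passed. Also $0\le-\log\det A\le d\ell$. So (14) holds at the start.

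Suppose (14) holds and Harvest returns nothing. The first part of (6) rules out $\tau=t$, so $\tau\ge2t$. The second part gives $\mathbb E|q_\tau(X)|\le3\Lambda$ and $\mathbb E\,q_{\tau/2}(X)_-\le\Lambda$. By Lemma 4(c), Gradient completes and is accurate.

- If the algorithm moves, then $\langle G,(a,B)\rangle\le-\frac34\ell^{-4}$. By Lemma 6, $\Phi$ changes by at most $-\frac34s\ell^{-4}+Cs\ell^{-5}\le-1/(2d\ell^{13})$.
- If it halves, then $\|G\|\le\frac54\ell^{-4}$. By Lemma 7, $\Phi$ increases by at most $2d$.

This proves the first bound in (14) for the new state. The step increases $\log\det A$ by at most $s\sqrt d\le1$. Hence the new state has $\mathbb Eq_\tau(X)\le\Lambda/4+1\le\Lambda/2$, which is the third bound. It follows that
$$\Pr(X\notin\mathcal X)\le\frac{\mathbb ER_\tau(X)}\tau\le\frac\theta\tau+\frac\eta2<\frac12.$$
The density of $X$ is at most $(2\pi)^{-d/2}/\det A$, and $\mathcal X$ has volume at most $1$. This forces $\det A\le1$ and completes the induction.

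Thus the call never fails inside the loop. In an iteration where Harvest returns nothing, (6) and (14) give $\Phi\ge-\Lambda$. By (15), at most $\frac52d^2\ell^{15}$ moves and $\ell$ halvings precede such an iteration. Harvest therefore succeeds before the loop ends. $\square$

**Theorem 9.** Let $\theta^*\ge\kappa_0$, let
$$L=\ell\Big(\frac{128(D+\theta^*)}\eta\Big)=O\Big(\log\frac{d(D+\theta^*)}{\kappa_0r\varepsilon\delta\zeta}\Big),$$
and let $\rho\le\varepsilon\delta/(16dL^6)$. Suppose that (3) holds and that the problem is $(\theta,\rho)$-star-shaped for every $\theta>\theta^*$. With probability at least $1-\zeta$, StretchAndHalve returns a configuration that is $(3\varepsilon,\delta)$-optimal relative to $\theta^*$, using solver time
$$O\Big(d^6L^{33}\Big(\frac{\theta^*}{\varepsilon^2\delta}+\frac D{\varepsilon\delta}\Big)\Big).$$

*Proof.* Assume $\mathcal E$, and consider a call with $\theta\le2\theta^*$. Since $\mathbb E\|Y\|^2\le4d$, Markov's inequality shows that the initial $X$ leaves $B(x_0,r)$ with probability at most $\eta/128$. Also $\rho\le\eta/128$. By (3), $\mathbb ER_\tau(X)\le D+\eta\tau/64$, so the test in line 2 passes once $\tau\ge64D/\eta$. Hence
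$$\tau_0\le\max\{t,128D/\eta\},\qquad\ell\le L.$$

By Lemma 8, the call can fail only if $\theta\le\theta^*$. It follows that all guesses are at most $2\theta^*$, that there are $O(L)$ calls, and that $\underline\theta\le\theta^*$ throughout. For the final guess $\theta$ and $t=2\theta/\delta$, the output satisfies
$$R_t(x)\le(1+\varepsilon)\theta\le(1+\varepsilon)^2\theta^*\le(1+3\varepsilon)\theta^*,\qquad\Pr(R(x,J)>t)\le\frac{R_t(x)}t\le\delta.$$

By Lemma 4, line 2 of each call costs $O(L\tau_0)$. Each of its at most $d^2L^{16}$ iterations costs $O(d^4L^{16}(\tau_0+\theta^*/(\varepsilon^2\delta)))$. Summing over the calls gives the bound. $\square$

Lemma 3 and a rescaling of $\varepsilon$ give the result announced in the abstract.

**Corollary 10.** If the runtimes are convex in law and $R(x)\le D$ on $B(x_0,r)$, then with probability at least $1-\zeta$ an $(\varepsilon,\delta)$-optimal configuration can be found in solver time
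$$\tilde O\Big(d^6\Big(\frac{\mathrm{OPT}}{\varepsilon^2\delta}+\frac D{\varepsilon\delta}\Big)\Big).$$
The same holds with $\mathrm{OPT}_{\delta'}$ in place of $\mathrm{OPT}$, in both the guarantee and the cost, whenever $\delta'\le c\,\varepsilon\delta/(dL^6)$ for a small universal constant $c$. Here $\tilde O$ hides powers of $L$.

## 5. Lower Bounds

In this section $\kappa_0=1$, and configurators may reuse instances and resume runs. A configurator *succeeds in time $T$* if, with probability at least $2/3$, it returns an $(\varepsilon,\delta)$-optimal configuration within solver time $T$. We stop it at time $T$.

Call a configuration–instance pair *informative* once it has received one unit of time. There are at most $T$ such pairs, and the others reveal nothing. The *list* of an execution consists of the configurations in its informative pairs, together with its output.

### 5.1 Models of the mean do not help

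**Theorem 11.** Let $\mathcal F$ be any class of measurable functions $\mathcal X\to[1,\infty)$, each with infimum $1$. Suppose a configurator succeeds in time $T\in\mathbb N$ on every problem whose mean runtime lies in $\mathcal F$. Then there is a single distribution $\nu$ such that
$$\nu\{x:f(x)\le1+2\varepsilon\}\ge\frac1{2(T+1)}\qquad\text{for all }f\in\mathcal F.$$
In particular, for $\varepsilon\le1/8$, affine means on $[0,1]^d$ with values in $[1,2]$ require $T+1\ge e^{d/8}/2$.

*Proof.* Run the configurator on a reference problem in which every runtime is $1+2\varepsilon$. Pad its list to length $T+1$, and let $\nu$ be the law of a uniformly random entry.

Given $f\in\mathcal F$, declare each instance *rare* with probability $p_0=1/(6T)$, and set
$$R(x,j)=\min\{f(x),1+2\varepsilon\}+\mathbf 1\{j\text{ rare}\}\,\frac{(f(x)-1-2\varepsilon)_+}{p_0}.$$
The mean is $f$. A configuration outside $U=\{f\le1+2\varepsilon\}$ always takes at least $1+2\varepsilon$, so it is not $(\varepsilon,\delta)$-optimal. If the reference list avoids $U$ and none of its informative pairs uses a rare instance, the two executions coincide and the configurator fails. Hence $2/3\le(T+1)\nu(U)+Tp_0$.

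For the last claim, take $f_z(x)=1+\|x-z\|_1/d$ with $z\in\{0,1\}^d$, which is affine on the cube. For fixed $x$ and uniform $z$, Hoeffding's inequality gives
$$\Pr(\|x-z\|_1\le d/4)\le e^{-d/8}. \tag{16}$$
Averaging the first claim over $z$ finishes the proof. $\square$

Sampling $O(T)$ configurations from $\nu$ and running LeapsAndBounds on them gives an $(O(\varepsilon),\delta)$-optimal configuration in time $\tilde O(T/(\varepsilon^2\delta))$. In this sense, the sampling scheme of Weisz et al. (2018) is near-optimal for every model that constrains only the mean.

### 5.2 Tightness of the upper bound

**Theorem 12.** Let $\varepsilon\le1/20$, $\delta\le1/16$ and $\mathcal X=[0,1]^d$, with the default at the center and $r=1/2$. The following hold even if $R(\cdot,j)$ is convex for every instance $j$.

(a) For $d=1$ and $\sup_xR(x)\le9$, success requires time $\Omega(1/(\varepsilon^2\delta))$.

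(b) For $D\ge16$, $\mathrm{OPT}\le3$ and $\sup_xR(x)\le D$, success requires time $\Omega(\min\{D/(\varepsilon\delta),e^{d/8}\})$.

(c) For $\sup_xR(x)=O(d)$, success relative to $\mathrm{OPT}_{\delta'}$ requires $T+1\ge\frac23\,2^k$, where $k=\lfloor\min\{d/4,\ d\delta'/(32\varepsilon\delta)\}\rfloor$.

*Proof.* (a) This is a coin-tossing argument in the style of Kleinberg et al. (2017). For $b=\pm9\varepsilon$, use the runtimes
$$1,\qquad 2/\delta,\qquad(1+x)/\delta,\qquad(2-x)/\delta$$
with probabilities $1-4\delta$, $2\delta$, $\delta(1+b)$ and $\delta(1-b)$. Every admissible cap is at least $2/\delta$ and truncates nothing. The mean is $8-4\delta+b(2x-1)$, so a successful output identifies the sign of $b$. Distinguishing the last two kinds of instance costs at least $1/\delta$ per instance. The configurator thus sees at most $\delta T$ tosses of a coin with heads probability $(1+b)/2$, and it needs $\Omega(\varepsilon^{-2})$ tosses.

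In (b) and (c), an instance has constant runtime $1/\delta$ with probability $2\delta$, is *special* with probability $\beta=64\varepsilon\delta$, and otherwise has runtime $1$. Every admissible cap is at least $1/\delta$. If all special instances took time $1$, the mean would be $m_0=3-2\delta$.

(b) Draw $z$ uniformly from $\{0,1\}^d$. Give special instances the runtime $1+M\|x-z\|_1/d$, where $M=(D-3)/\beta\ge4/\delta$. Then $\mathrm{OPT}=m_0$ and $R(x)\le D$. If $\|x-z\|_1>d/4$, special instances take longer than $M/4$, and every admissible cap gives
$$R_\tau(x)\ge m_0+64\varepsilon(1-\delta)>(1+\varepsilon)m_0.$$
Let $T<M/4$, and compare with the reference problem in which special instances never finish. Unless the reference list contains a point within $\ell_1$-distance $d/4$ of $z$, the executions coincide and the configurator fails. By (16), $2/3\le(T+1)e^{-d/8}$. Also $T\ge1$, since a blind guess is that close to $z$ with probability at most $1/2$. Together these give the claim.

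(c) Assume $k\ge1$. We hide a uniformly random $k$-element set $K\subseteq[d]$, in the manner of Svitkina & Fleischer (2011). Define the concave function
$$\psi_K(x)=\min\Big\{\sum_{i\in I}x_i:\ |I|=\lceil d/2\rceil,\ I\cap K\ne\emptyset\Big\}.$$
Half of the special instances have runtime $1+\frac2\delta(1-\psi_K(x))_+$. The other half have runtime $1+2dx_i/\delta$ for a uniformly random coordinate $i$. All means are $O(d)$.

At the indicator vector of $K$, special instances take time $1$ except on a set of probability $\beta k/(2d)\le\min\{\delta',\beta/8\}$. Using the cap $1/\delta$ gives $\mathrm{OPT}_{\delta'}\le m_0+8\varepsilon$.

Let $\psi(x)$ be the same minimum without the constraint $I\cap K\neq\emptyset$, attained at $I(x)$. The reference problem uses $\psi$ in place of $\psi_K$. For fixed $x$, we have $\psi_K(x)=\psi(x)$ unless $I(x)\cap K=\emptyset$, which has probability at most $2^{-k}$.

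Suppose $\psi_K(x)=\psi(x)$. If $\psi(x)\le1/2$, the first half of the special instances take at least $1/\delta$. Otherwise at least $d/2$ coordinates are at least $1/(2d)$, so at least a quarter of the special instances take that long. In both cases every admissible cap gives
$$R_\tau(x)\ge m_0+16\varepsilon(1-\delta)\ge m_0+15\varepsilon>(1+\varepsilon)(m_0+8\varepsilon).$$
Success therefore requires a point of the reference list at which $\psi_K\ne\psi$. Hence $2/3\le(T+1)2^{-k}$. $\square$

For fixed $\varepsilon$ and $\delta$, part (c) shows that time polynomial in $d$ requires $\delta'=O(\varepsilon\delta\log d/d)$. The range of benchmarks in Corollary 10 is thus also optimal up to logarithmic factors.

## 6. Conclusions and Future Work

Approximately optimal configuration over a continuous space is possible in time polynomial in the number of parameters, despite heavy tails and censoring. The structure has to lie in the runtime distributions, since a model of their means cannot do substantially better than random sampling.

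The factor $d^6$ and the logarithmic factors are far from practical, and we do not know the best exponent of $d$. We have not run experiments or tested Definition 2 on real solvers. If it fails, any configuration returned still has a certified capped runtime by Lemma 4(b), but it need not be near-optimal. Extending the result to categorical parameters remains open.

## Appendix A. Proof of Lemma 6

After the move, the search variable is $X'=\mu+Ae^{sB}(Y+sa)$, with $\mu$ and $A$ the old parameters. Conditionally on $\sigma$, this replaces $Z$ by $e^{sB}(Z+sa/\sigma)$. Therefore $\mathbb Eq_\tau(X')=\mathbb E[q_\tau(X)e^\xi]$, where
$$\xi=-s\operatorname{tr}B+\tfrac12\big(\|Z\|^2-\|e^{-sB}Z-sa/\sigma\|^2\big).$$
Write $\xi=s\xi_1+\xi_2$, with
$$\xi_1=\langle a,Z\rangle/\sigma+Z^\top BZ-\operatorname{tr}B,$$
$$\xi_2=Z^\top\big(\tfrac12(I-e^{-2sB})-sB\big)Z+\frac s\sigma\big\langle(e^{-sB}-I)a,Z\big\rangle-\frac{s^2\|a\|^2}{2\sigma^2}.$$

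The absolute eigenvalues of the matrix in the first term of $\xi_2$ sum to at most $2s^2\|B\|^2\le2s^2$. So, conditionally on $\sigma$, we have $\|\xi_1\|_2\le\sqrt2$ and $\|\xi_2\|_2\le Cs^2$. By (5), $\|\xi_2\|_\ell\le C\ell s^2$ and $\|\xi\|_p\le Cps$ for $p\ge2$. Since $\ell s\le\ell^{-8}$ and $k^k/k!\le e^k$,
$$\|e^\xi-1-s\xi_1\|_\ell\le\|\xi_2\|_\ell+\sum_{k\ge2}\frac{(Ck\ell s)^k}{k!}\le C\ell^2s^2.$$
Inequality (4) now gives
$$\mathbb Eq_\tau(X')-\mathbb Eq_\tau(X)\le s\big(\langle v,a\rangle+\langle H,B\rangle\big)+C\Lambda\ell^2s^2.$$
The term $-\log\det A$ changes by exactly $-s\operatorname{tr}B$. Adding the two changes proves the lemma. $\square$
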